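\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fA}{\mathsf{A}}
\newcommand{\fB}{\mathsf{B}}
\newcommand{\fO}{\mathsf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Bias and MSE Bounds for\\ Annealed Stochastic Gradient Thermostats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santa is a stochastic gradient sampler that becomes an optimizer as it is cooled. Chen, Carlson, Gan, Li and Carin bounded its bias and mean square error (MSE) relative to the global minimum. We give a short proof of these bounds, under explicit growth and moment conditions, from one Taylor expansion and one test function that is convex in the momentum. Both bounds follow from a single pathwise inequality, in which the annealing error is the mean temperature. For slow cooling in dimension three or more, one constant in the published form of the MSE bound depends on the terminal temperature. Under the same hypotheses, this dependence is necessary.
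\end{abstract}

\section{Introduction}

Stochastic gradient Markov chain Monte Carlo (SG-MCMC) scales Bayesian sampling to large data sets by adding noise to minibatch updates \citep{WT11}. Reducing this noise turns a sampler into an optimizer. The Santa algorithm of \citet{Santa} applies this idea to a preconditioned version of the thermostat of \citet{Ding14}. The main result about it, Theorem~2 of \citet{Santa}, bounds the distance from the average objective value along a run to the global minimum.

The published argument treats Santa as a sampler. It identifies the stationary law at each temperature, solves a Poisson equation at each temperature, and takes a second-order weak expansion of the integrator from \citet{CDC15}. A second expansion is used to control the square of the generator. The MSE needs a separate calculation, and the stationary means must finally be compared with the minimum. We know of no other proof.

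Our starting point is that the error is nonnegative, so an upper bound is enough. This permits three simplifications: \emph{i}) the generator is affine in the temperature, so one Poisson solution serves for the whole run; \emph{ii}) adding a power of the energy makes this function convex in the momentum, so the quadratic noise term has a sign and can be dropped; \emph{iii}) expanding about the middle of a step cancels the second-order discretization term. The resulting bound, Theorem~\ref{thm:main}, uses no stationary law, ergodicity or weak error theory. Its complete proof is in Supplementary Sections~\ref{app:energy}--\ref{app:main}. Corollary~\ref{cor:published} converts it to the published inequalities.

Two qualifications are needed. First, the original places no growth conditions on the coefficients and leaves its weight function unspecified. We impose such conditions, use the energy as the weight, and ask for more moments. Section~\ref{sec:explore} lists the differences. Second, the Poisson equation printed in the original differs from the one used in its proof. We treat both. For the printed equation, both inequalities hold with constants independent of the schedule. For the other, this remains true of the bias, but the MSE constant can depend on the terminal temperature, as explained in Section~\ref{sec:illus}.

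\section{Preliminaries}

We write $\odot$ for the element-wise product and $\one$ for the vector of ones. Square roots of vectors are element-wise. The objective $U:\R^d\to\R$ need not be convex. As in \citet{Santa}, it has a unique global minimizer $\theta^*$. Put $\bar U=U(\theta^*)$ and $\Delta U=U-\bar U$. Step $t$ draws a minibatch from a finite data set, giving an unbiased gradient $\nabla\tilde U_t$, and a vector $\zeta_t\sim\mathcal N(0,I)$. Both are independent of the past.

A run has $L$ steps of size $h\le1$, with inverse temperatures $0<\beta_1\le\dots\le\beta_L$. Let $T_t=1/\beta_t$ and $Z(\beta)=\int e^{-\beta\Delta U}\dd\theta$, and define
\[
\hat U=\frac1L\sum_{t=1}^LU(\theta_t),\qquad
\bar T=\frac1L\sum_{t=1}^LT_t,\qquad
\bar Z=\frac1L\sum_{t=1}^LZ(\beta_t).
\]

The Poisson equation approach to numerical time averages comes from \citet{MST10}. It was carried over to stochastic gradients by \citet{VZT16} and \citet{CDC15}. \citet{LYZ25} need fewer derivatives by using a discrete Poisson equation for underdamped Langevin dynamics. They show that gradient noise causes a bias of order $h$ even for a second-order splitting; see also \citet{YZ26}. These results are at fixed temperature. Annealing has been analyzed for other momentum dynamics, for example by \citet{HTW24} and \citet{WZ26}.

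Several of our ingredients are standard. Summing a one-sided drift inequality is the comparison argument of \citet[Chapter~14]{MT09}. Writing a symmetric scheme as a half step composed with its adjoint is classical \citep[Chapter~II]{HLW06}. Energy identities for zero-temperature thermostats are used in optimization by \citet{KLS23}. Our contribution is to combine these tools with the convexified test function.

\section{The Santa Algorithm}

The state $x=(\theta,p,\xi)\in\R^{3d}$ consists of a position, a momentum and a thermostat $\Xi=\mathrm{diag}(\xi)$. The preconditioners are a bounded symmetric matrix $G_1=G(\theta)$ and $G_2=\mathrm{diag}(g(\theta))$, with $0\le g_i\le\gamma$. Define
\[
H(x)=\Delta U(\theta)+\tfrac12|p|^2+\tfrac12|\xi-g(\theta)|^2 .
\]
At temperature $T$, and with $(\nabla\!\cdot G)_i=\sum_j\partial_jG_{ij}$, the dynamics are\footnote{The part of $-G\nabla_\theta H$ that comes from $g$ is written $G_1(\Xi-G_2)\nabla_\theta G_2$ by \citet{Santa}. We read this term as their proof of stationarity uses it.}
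\begin{align*}
\dd\theta&=Gp\,\dd\tau,\qquad \dd\xi=(p\odot p-T\one)\,\dd\tau,\\
\dd p&=(-G\nabla_\theta H-\xi\odot p+T\,\nabla\!\cdot G)\,\dd\tau+\sqrt{2Tg}\odot\dd W .
\end{align*}
The generator at step $t$ is therefore $\cL_t=F\cdot\nabla+T_t\cM$, where
\[
F=(Gp,\;-G\nabla_\theta H-\xi\odot p,\;p\odot p),\qquad
\cM=(\nabla\!\cdot G)\cdot\nabla_p-\one\cdot\nabla_\xi+\sum_ig_i\partial_{p_i}^2 .
\]

The \emph{exploration} stage uses the splitting $A$-$B$-$O$-$B$-$A$. At step $t$, let $\fA_r,\fB_r,\fO_r$ be the time-$r$ flows of the vector fields
\[
(Gp,\;0,\;p\odot p-T_t\one),\qquad(0,\;-\xi\odot p,\;0),\qquad(0,\;-G\nabla_\theta H,\;0).
\]
Their sum is $F_t=F-(0,0,T_t\one)$. The $O$ update translates $p$ by an amount that does not depend on $p$, so its random part can be placed in its middle. With $s=h/2$, the step from $X_{t-1}$ to $X_t=(\theta_t,p_t,\xi_t)$ is
\begin{equation}\label{eq:step}
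Y_t=\fO_s\fB_s\fA_s(X_{t-1}),\qquad X_t=\fA_s\fB_s\fO_s(Y_t+\delta_t).
\end{equation}
The kick $\delta_t$ is added to the momentum and equals
\[
\delta_t=n_t+hT_tb_t,\qquad
n_t=\sqrt{2hT_tg}\odot\zeta_t-hG(\nabla\tilde U_t-\nabla U).
\]
Coefficients are evaluated at $Y_t$, and $b_t$ is the algorithm's approximation to $\nabla\!\cdot G$. The history before step $t$ determines the midpoint $Y_t$. Given that history, $n_t$ has mean zero.

\paragraph{Practical considerations}
As in the original theory, the preconditioners are functions of $\theta$ and the sub-equations are solved exactly. The implemented algorithm builds its preconditioner from past gradients and freezes it during a step. We make no claim about that variant.

\section{Theoretical Foundation}

At zero temperature $H$ decreases, while the thermostat increases. A suitable combination never decreases. Define the modified energy
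\[
\cV=H+\gamma\,\one\cdot\xi+d\gamma^2+1 .
\]

\begin{lemma}\label{lem:energy}
We have $\cV\ge1+H/2$. For every $m\ge1$, we have $F\cdot\nabla\cV^m\ge0$ and $\nabla_p^2\cV^m\succeq\cV^{m-1}I$.
\end{lemma}

\subsection{Exploration}\label{sec:explore}

Call a $C^3$ function \emph{tame} if it and its first three derivatives are bounded by a constant times a power of $\cV$. If $U$ grows at least like a positive power of $|\theta|$, polynomial bounds suffice.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] There are a tame $\psi$ and a number $c$ such that $\cL_L\psi=U-c$.
\item[(ii)] For every $r$, $\E\cV^r(X_t)$ and $\E\cV^r(Y_t)$ are bounded along the run.
\item[(iii)] $G$, $\nabla g$ and all minibatch gradients are tame, and $|b_t-\nabla\!\cdot G(Y_t)|\le\cB h$ for a constant $\cB>0$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) correspond to Assumption~1 of \citet{Santa}. Their equation~(4) has $c=\bar U$, whereas their proof takes $c$ to be the stationary mean of $U$. We allow any $c$, and need the equation at the last temperature only. On the other hand, we fix the weight $\cV$ and require higher moments, including at midpoints. Only finitely many moments are used. Part (iii) supplies the regularity needed to bound remainders, which the original leaves implicit. Its last condition is their estimate~(3) with a common constant $\cB_t=\cB$.

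Below, $K$ denotes constants that depend only on the model, $\beta_1$ and the bounds in Assumption~\ref{ass}. They have no other dependence on $L$, $h$ or the schedule. We write $R=\cO(a)$ if $(\E|R|^q)^{1/q}\le K_qa$ for every finite $q\ge1$. By Minkowski's and H\"older's inequalities, such estimates can be added and multiplied. In particular,
\begin{equation}\label{eq:kick}
n_t=\cO(h+\sqrt{hT_t}),\qquad\delta_t=\cO(h+\sqrt{hT_t}).
\end{equation}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}(ii) and (iii), every tame $f$ satisfies
\begin{equation}\label{eq:expand}
f(X_t)-f(X_{t-1})=hF_t\cdot\nabla f(Y_t)+w_t\cdot\delta_t+\tfrac12\delta_t^\top\nabla_p^2f(Y_t)\,\delta_t+\cO\big(h^3+(hT_t)^{3/2}\big),
\end{equation}
where $w_t=\nabla_p(f+sF_t\cdot\nabla f)(Y_t)=\cO(1)$ and the constants also depend on the bounds for $f$. Moreover,
\begin{equation}\label{eq:mid}
\hat U=\frac1L\sum_{t=1}^LU(Y_t)+\cO\Big(h^2+h\bar T+\frac1L\Big).
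\end{equation}
\end{lemma}

\subsection{Convergence properties}

\begin{theorem}\label{thm:main}
Let $\varepsilon=\bar T+\frac1{Lh}+h^2$. Under Assumption~\ref{ass},
\[
\text{Bias: }\ |\E\hat U-\bar U|\le K\varepsilon,\qquad\quad
\text{MSE: }\ \E(\hat U-\bar U)^2\le K\Big(\varepsilon^2+\frac1L\Big).
\]
\end{theorem}

With $\Delta V_t=\big(G(\nabla\tilde U_t-\nabla U)+\cB T_t\one\big)\cdot\nabla_p$, the inequalities in Theorem~2 of \citet{Santa} are
\begin{align}
|\E\hat U-\bar U|&\le Ce^{-\bar U}\bar Z+D\Big(\frac1{Lh}+\frac{\sum_t\|\E\Delta V_t\|}{L}+h^2\Big),\label{eq:bias}\\
\E(\hat U-\bar U)^2&\le C^2e^{-2\bar U}\bar Z^2+D^2\Big(\frac{\sum_t\E\|\Delta V_t\|^2}{L^2}+\frac1{Lh}+h^4\Big).\label{eq:mse}
\end{align}
The operator norm is not specified there, and any fixed choice will do.

\begin{corollary}\label{cor:published}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] Both \eqref{eq:bias} and \eqref{eq:mse} hold with $D=K$ and $C=K\Gamma$, where
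\[
\Gamma=1+\max_{t\le L}\frac1{\beta_tZ(\beta_t)}\le K\beta_L^{\max(d/2-1,\,0)} .
\]
\item[(b)] The bias bound \eqref{eq:bias} always holds with $C=D=K$. So does \eqref{eq:mse} if $d\le2$, or if $\beta_t\ge\beta_1\sqrt t$ for all $t$.
\item[(c)] If $c=\bar U$, as printed in the original, then $\beta_L\le K$. Hence both bounds hold with $C=D=K$ in every dimension.
\end{enumerate}
\end{corollary}

Part (a) covers the exploration stage as \citet{Santa} describe it, with an assigned finite value of $\beta_L$. The factor $\Gamma$ is also implicit in their proof. That proof bounds the stationary mean of $\Delta U$, which is $-Z'/Z$, by a multiple $C'Z$. This says $(1/Z)'\le C'$. If it holds on $[\beta_1,\beta_L]$, then $\Gamma\le1+C'+1/(\beta_1Z(\beta_1))$.

Part (c) settles the statement as printed, but it also indicates a misprint. The proof that $\beta_L\le K$ uses only a bound for $\psi$ on one ball. So, for any locally bounded weight, the printed hypothesis cannot hold along a schedule with $\beta_t\to\infty$. The substantive case is that of general $c$.

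\paragraph{Other weights}
The proof of Lemma~\ref{lem:step} works for any $C^1$ weight $\cV\ge1+H/2$ with $|\nabla\cV|\le K\cV^K$. For such a weight, take $\chi=\psi$ in Section~\ref{app:main} and bound the quadratic term by $\cO(h^2+hT_t)$. This adds $h\le\bar T+\beta_Lh^2$ to $\varepsilon$. Thus Corollary~\ref{cor:published}(a) still holds, with $D=K(1+\beta_L)$.

\medskip
The same expansion gives a two-sided estimate. It is not needed for the results above, and we use it to test the factor $\Gamma$.

\begin{proposition}\label{prop:two}
Under Assumption~\ref{ass}, if $Lh\ge1$, then
$\E(\hat U-c)^2\le K\big((\bar T-T_L)^2+h+\frac1{Lh}\big)$.
\end{proposition}

\section{Illustration}\label{sec:illus}

In these examples $G=I$ and $g=\one$.

\paragraph{Gaussian potential}
Let $U=|\theta|^2/2$ with exact gradients, so that $Z(\beta)=(2\pi/\beta)^{d/2}$. Suppose Assumption~\ref{ass} holds uniformly in $L$ and $h$, with $c$ the stationary mean $d/(2\beta_L)$. Take $h=L^{-1/2}$ and a schedule increasing to $\beta<\infty$. Proposition~\ref{prop:two} shows that the MSE tends to $(d/2\beta)^2$. Whatever $D$ is, \eqref{eq:mse} then forces
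\[
C\ge\tfrac d2(2\pi)^{-d/2}\beta^{d/2-1}.
\]
For $\beta_t=\log(t+1)$ we have $\bar T\sim T_L$ and $\bar Z\sim Z(\beta_L)$. The same comparison then rules out every $C$ independent of $L$ when $d\ge3$. So the exponent in Corollary~\ref{cor:published}(a) is sharp, provided the hypothesis holds in this example. We do not verify the hypothesis.

\paragraph{Strongly convex potentials}
The proof of Theorem~\ref{thm:main} uses Assumption~\ref{ass}(i) only to get a tame $\psi$ with $F\cdot\nabla\psi\ge\Delta U-KT_L\cV^K$. If $U$ is $\mu$-strongly convex, such a function is explicit. With $u=\theta-\theta^*$, take
\[
\psi=\sum_i\Big(\xi_i+\frac{\xi_i^3}{6\mu}\Big)-u\cdot p,
\qquad\text{so that}\qquad
F\cdot\nabla\psi\ge\Delta U+\frac{|\mu u+\xi\odot p|^2}{2\mu}.
\]
The cross term $u\cdot p$ is a familiar Lyapunov device; see \citet{KLS23}. In this case Theorem~\ref{thm:main} needs only (ii) and (iii).

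\paragraph{Double-well potential}
Let $\theta^\circ\ne\theta^*$ be a critical point of $U$. Then $F$ vanishes at $(\theta^\circ,0,\one)$, and identity \eqref{eq:frozen} below gives $\Delta U(\theta^\circ)\le KT_L$. The bounds on the Poisson solution must therefore deteriorate as $\beta_L\to\infty$. Neither the original theorem nor ours establishes escape from local minima in that limit.

\section{Conclusions}

The bias and MSE bounds for Santa follow from one pathwise inequality, obtained by expanding a convexified test function about the middle of each step. The argument uses three derivatives of a single Poisson solution and identifies the mean temperature as the annealing error. As in the original, stability of the chain is assumed. Determining how the moment bounds depend on the schedule and the gradient noise is a separate problem.

\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

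The lower bound follows from $\gamma\xi_i\ge\gamma(\xi_i-g_i)\ge-\frac14(\xi_i-g_i)^2-\gamma^2$. Since $G$ is symmetric, the two terms containing $\nabla_\theta H$ cancel in $F\cdot\nabla\cV$. This leaves
\[
F\cdot\nabla\cV=\sum_i\big(-\xi_i+(\xi_i-g_i)+\gamma\big)p_i^2=\sum_i(\gamma-g_i)p_i^2\ge0,
\]
and hence $F\cdot\nabla\cV^m\ge0$. Finally, $\nabla_p^2\cV^m=m\cV^{m-1}I+m(m-1)\cV^{m-2}pp^\top$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Put $\Phi_r=\fA_r\fB_r\fO_r$. Inverting the first half of \eqref{eq:step} gives
\[
X_{t-1}=\Phi_{-s}(Y_t),\qquad X_t=\Phi_s(Y_t+\delta_t).
\]
The map $\Phi_0$ is the identity, and $\partial_r\Phi_r|_{r=0}=F_t$. For a state $y$ and a momentum increment $\delta$, let $x=\Phi_r(y+\delta)$. The second-order Taylor expansion in $(r,\delta)$ is
\begin{equation}\label{eq:taylor}
f(x)=f+rF_t\cdot\nabla f+r^2Q+\delta\cdot\nabla_p(f+rF_t\cdot\nabla f)+\tfrac12\delta^\top\nabla_p^2f\,\delta+R .
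\end{equation}
The coefficients on the right, including $Q=\frac12\partial_r^2(f\circ\Phi_r)|_{r=0}$, are evaluated at $y$. They are bounded by $K\cV(y)^K$, because $f$ and the three vector fields are tame. With $\ell=|r|+|\delta|$, we claim that
\begin{equation}\label{eq:rem}
|R|\le K\big(\cV(x)+\cV(y)\big)^K\ell^3 .
\end{equation}

Let $\Lambda=K\cV(y)^K\ge1$ bound $|\nabla\cV|$ and the $C^3$ norms of $f$ and the three fields on $\{\cV\le2\cV(y)\}$. This set contains the ball of radius $1/\Lambda$ about $y$. If $3\Lambda^2\ell\le1$, the total displacement is at most $|\delta|+3\Lambda|r|\le1/\Lambda$, so the flows stay in that ball. As $\Lambda|r|\le1$, Gr\"onwall's inequality bounds their first three derivatives by $K\Lambda^K$, and Taylor's theorem gives \eqref{eq:rem}. If $3\Lambda^2\ell>1$, then $\ell^j\le(3\Lambda^2)^{3}\ell^3$ for $j=0,1,2$. Every term of \eqref{eq:taylor} other than $R$ then obeys the bound in \eqref{eq:rem}, so $R$ does too.

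Now take $y=Y_t$, first with $(r,\delta)=(s,\delta_t)$ and then with $(r,\delta)=(-s,0)$. By \eqref{eq:kick} and the moment bounds, both remainders are $\cO(h^3+(hT_t)^{3/2})$. Subtracting the two expansions cancels $Q$ and gives \eqref{eq:expand}. Adding them for $f=\Delta U$, which does not depend on $p$, gives
\[
U(\theta_t)+U(\theta_{t-1})=2U(Y_t)+\cO(h^2+hT_t),
\]
where we used $h\sqrt{hT_t}\le h^2+hT_t$. Averaging over $t$ gives \eqref{eq:mid}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The test function}
The point $x^*=(\theta^*,0,g(\theta^*))$ minimizes $H$ and has zero momentum, so $F(x^*)=0$. Subtracting from the Poisson equation its value at $x^*$ eliminates $c$:
\begin{equation}\label{eq:frozen}
F\cdot\nabla\psi=\Delta U-T_L\big(\cM\psi-\cM\psi(x^*)\big).
\end{equation}
Choose $\kappa,m\ge1$ with $\|\nabla_p^2\psi\|\le\kappa\cV^{m-1}$, and set
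\[
\chi=\psi+\kappa\cV^m .
\]
This function is tame. By Lemma~\ref{lem:energy}, $\nabla_p^2\chi\succeq0$ and $F\cdot\nabla\chi\ge F\cdot\nabla\psi$. Since $T_L\le T_t$ and $|F_t-F|\le KT_t$, identity \eqref{eq:frozen} gives
\[
F_t\cdot\nabla\chi(Y_t)\ge\Delta U(Y_t)+\cO(T_t).
\]

\paragraph{The pathwise inequality}
Apply \eqref{eq:expand} to $\chi$ and drop the nonnegative quadratic term. Both $hT_tw_t\cdot b_t$ and $(hT_t)^{3/2}$ are $\cO(hT_t)$, so
\[
h\,\Delta U(Y_t)\le\chi(X_t)-\chi(X_{t-1})-w_t\cdot n_t+\cO(hT_t+h^3).
\]
Sum over $t$ and divide by $Lh$. Using $\chi(X_L)-\chi(X_0)=\cO(1)$ and \eqref{eq:mid}, we obtain
\begin{equation}\label{eq:path}
0\le\hat U-\bar U\le S+\cO(\varepsilon),\qquad S=-\frac1{Lh}\sum_{t=1}^Lw_t\cdot n_t .
\end{equation}

\paragraph{Bias and MSE}
The vector $w_t$ is determined before step $t$, so the terms of $S$ are martingale differences. Thus $\E S=0$, and by \eqref{eq:kick},
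\[
\E S^2\le\frac K{L^2h^2}\sum_{t=1}^L(h^2+hT_t)=K\Big(\frac1L+\frac{\bar T}{Lh}\Big)\le K\Big(\frac1L+\varepsilon^2\Big).
\]
Taking expectations in \eqref{eq:path} bounds the bias. Squaring first bounds the MSE. \qed

\section{Proof of Corollary~\ref{cor:published}}

If $Lh\ge1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:mse2}
\E(\hat U-\bar U)^2\le K\Big(\bar T^2+\frac1{Lh}+h^4\Big).
\end{equation}
If $Lh<1$, the same bound holds because $\Delta U\le2\cV$ has bounded moments.

\paragraph{Part (a)}
By definition, $\bar T\le\Gamma\bar Z$. Substitute this into the bias bound of Theorem~\ref{thm:main} and into \eqref{eq:mse2}. To estimate $\Gamma$, note that $\Delta U\le K|\theta-\theta^*|^2$ when $|\theta-\theta^*|\le\beta_1^{-1/2}$. For $\beta\ge\beta_1$, integrating over the ball of radius $\beta^{-1/2}$ gives $Z(\beta)\ge\beta^{-d/2}/K$.

\paragraph{Part (b)}
We have $\E\Delta V_t=\cB T_t\one\cdot\nabla_p$, so $\frac1L\sum_t\|\E\Delta V_t\|$ is a fixed positive multiple of $\bar T$. This gives \eqref{eq:bias}. If $d\le2$, then $\Gamma\le K$. If $\beta_t\ge\beta_1\sqrt t$, then $\bar T^2\le K/L\le K/(Lh)$ in \eqref{eq:mse2}.

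\paragraph{Part (c)}
We may assume $\beta=\beta_L\ge1$. Let $\rho=e^{-\beta H}$, and let $v=F+T_L(0,\nabla\!\cdot G,-\one)$ be the drift of $\cL_L$. Direct differentiation gives
\[
\operatorname{div}v=(\nabla\!\cdot G)\cdot p-\one\cdot\xi,\qquad
\beta v\cdot\nabla H=\operatorname{div}v-\sum_ig_i(\beta p_i^2-1),\qquad
T_L\partial_{p_i}^2\rho=(\beta p_i^2-1)\rho .
\]
Hence the formal adjoint satisfies $\cL_L^*\rho=0$.

Take a smooth $\omega\ge0$ that is supported in $\{|x-x^*|<1\}$ and equals $1$ on $\{|x-x^*|\le\frac12\}$. Since $x^*$ is the only zero of $H$, there is $a>0$ with $H\ge2a$ on the shell $\frac12\le|x-x^*|\le1$. The function $\cL_L^*(\omega\rho)$ vanishes off this shell, and on it has absolute value at most $K\beta e^{-2a\beta}$. If $\cL_L\psi=\Delta U$, integration by parts yields
\[
e^{-a\beta}\int_{\{H<a\}}\omega\,\Delta U\,\dd x\le\int\omega\rho\,\Delta U\,\dd x=\int\psi\,\cL_L^*(\omega\rho)\,\dd x\le K\beta e^{-2a\beta}.
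\]
The first integral is positive and does not depend on $\beta$. Therefore $\beta\le K$, and part (a) applies with $\Gamma\le K$. \qed

\section{Proof of Proposition~\ref{prop:two}}

Apply \eqref{eq:expand} to $\psi$. Put $z_t=\sqrt g\odot\zeta_t$, with all coefficients evaluated at $Y_t$. Then $\delta_t=\sqrt{2hT_t}\,z_t+\cO(h)$, $w_t=\nabla_p\psi+\cO(h)$ and $b_t=\nabla\!\cdot G+\cO(h)$. Consequently
\[
\psi(X_t)-\psi(X_{t-1})=h\cL_t\psi(Y_t)+\nu_t+\cO(h^{3/2}),
\]
where
\[
\nu_t=w_t\cdot n_t+hT_t\Big(z_t^\top\nabla_p^2\psi\,z_t-\sum_ig_i\partial_{p_i}^2\psi\Big)
\]
is a martingale difference of size $\cO(\sqrt h)$. Also $\cL_t\psi=U-c+(T_t-T_L)\cM\psi$. Summing over $t$ and using \eqref{eq:mid} gives
\[
\hat U-c=-\frac1{Lh}\sum_{t=1}^L\nu_t+\cO\Big(\bar T-T_L+\sqrt h+\frac1{Lh}\Big).
\]
The martingale term has second moment at most $K/(Lh)$, and the claim follows. \qed

\end{document}
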